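\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\title{Weight norm, activity and noise impose a Shannon-type limit\\ on memory in nonlinear recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural circuits hold memories with limited synaptic strength, limited activity and noisy neurons. How much can they remember, and which dynamics make the best use of these resources? We study leaky recurrent networks of any width with monotone 1-Lipschitz activations, squared recurrent weight norm at most $B$, mean squared population activity at most $P$, and process noise $\sigma$. For a delay $\tau$, put $S=P/(\sigma^2\log\tau)$. We prove that, for fixed $B$, large $S$ and $\tau\gg\log^2S$, no such network retains more than $(B/2+o(1))\log S$ nats. For $B>7$ and $1\le P\le\sigma^{-2}$, tanh networks with biases retain at least $((B-7)/2-o(1))\log S$ nats. The squared weight norm therefore acts as a number of parallel Gaussian channels. The networks that approach the limit rehearse: a small oscillating circuit visits each stored value in turn and corrects its drift. Fixed points of tanh networks fall far short. At fixed $B$ and $P$, those that withstand perturbations of size polynomial in $\sigma$ encode only $O(\log\log(1/\sigma))$ nats, against order $\log(1/\sigma)$ for rehearsal over polynomial delays. Finally, where both bounds apply, the recurrent weights of every capacity-achieving network lie within Frobenius distance $\sqrt{14}+o(1)$ of an orthogonal projection.
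\end{abstract}

\section{Introduction}

Working memory can be implemented in many ways. A circuit may settle into one of several stable states \citep{hopfield1984}, rest on a continuum of them \citep{seung1996}, pass activity along a chain \citep{ganguli2008}, or sustain rotations and oscillations \citep{park2023,ritter2026}. A normative theory should say how well any circuit could do with given resources, and which mechanisms come close.

\citet{qian2026} organize the solutions of a stimulus recall task along three axes: the squared Frobenius norm of the weights, the integrated squared activity $E_x$, and a noise sensitivity $E_q$. For linear recurrent neural networks (RNNs) they prove that recall after a delay $\tau$ requires $E_xE_q\ge\tau^2$. They note that the underlying conservation law is lost in nonlinear networks, which they study numerically. The difference matters, because nonlinearity allows a circuit to correct errors \citep{koulakov2002,kilpatrick2013}. Classical bounds on the memory of noisy nonlinear systems grow with the dimension of the state \citep{maass1998,braverman2015}. They do not say what the three costs allow when neurons are plentiful.

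Here we give a law that ties the three costs together in nonlinear networks. With weight budget $B$, activity budget $P$ per unit time and noise $\sigma$, the information that can be held for a delay $\tau$ is
\begin{equation}\label{eq:law}
 \mathcal C=\frac{B-O(1)}{2}\,\log\frac{P}{\sigma^2\log\tau}.
\end{equation}
This holds for fixed $B$ as the argument $S$ of the logarithm grows, provided $\tau\gg\log^2S$ and $1\le P\le\sigma^{-2}$. The $O(1)$ term is asymptotically between $0$ and $7$. Equation~\ref{eq:law} has the form of the capacity of $B$ Gaussian channels at high signal-to-noise ratio \citep{shannon1949}, and the number of neurons does not appear in it.

We first prove the upper bound, with no assumption on rank, stability or the type of dynamics. We then construct tanh networks that approach it by periodic rehearsal. Last, we show that the limit constrains the mechanism. Networks that approach it have nearly symmetric connectivity when $B$ is large. Yet at fixed budgets and low noise, the robust fixed points of a tanh network encode exponentially fewer bits than rehearsal does.

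\section{The capacity of stimulus recall}

Consider the network
\begin{equation}\label{eq:sde}
 dx=\bigl(-x+W\phi(x)+\theta(t)\bigr)\,dt+\sigma\,d\beta,\qquad x\in\R^N,
\end{equation}
where $\beta$ is standard Brownian motion. Neuron $i$ has rate $\phi_i(x_i)$, and each $\phi_i$ is nondecreasing and 1-Lipschitz. This covers linear, ReLU and tanh units. The input $\theta(t)$ is deterministic, locally bounded and the same for all stimuli. It may contain biases, a go cue or an external clock.

A stimulus $a$, uniform on $\{1,\dots,M\}$, arrives as a pulse that sets $x(0)=b_a$. We impose the budgets
\begin{equation}\label{eq:budgets}
 \|W\|_F^2\le B,\qquad \E\int_0^\tau\|\phi(x(t))\|^2\,dt\le P\tau,\qquad \E\|x(0)\|^2\le P\tau,
\end{equation}
where $B\ge1$, $\tau\ge e$, and expectations are over the stimulus and the noise. The last condition prevents storage in an exponentially large pulse that decays passively. Activity is constrained only on average, so bursts are allowed.

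The network \emph{stores $M$ stimuli} if some function of $x(\tau)$ equals $a$ with probability at least $1/2$. The \emph{capacity} $\mathcal C$ is the supremum of $\log M$ over all widths, activations, weights and inputs that obey Eq.~\ref{eq:budgets}. Logarithms are natural. Throughout,
\[
 S=\frac{P}{\sigma^2\log\tau}.
\]

\subsection{Weight norm bounds the number of memory channels}

Write $(\cdot)_+$ for the positive part of a symmetric matrix, and define
\[
 D(W)=\tfrac12\Tr\bigl(WW^\top+W+W^\top-I\bigr)_+ .
\]
An orthogonal projection of rank $k$ has $D(W)=\|W\|_F^2=k$.

\begin{theorem}\label{thm:upper}
For each $B\ge1$ there is a constant $C$, depending only on $B$, with the following property. Suppose $S\ge C$ and $\tau\ge C\log^2S$. Then any network that obeys Eq.~\ref{eq:budgets} and stores $M$ stimuli satisfies
\[
 \log M\le\frac{D(W)}2\,\bigl(\log S+\log\log S\bigr)+C .
\]
Moreover, for every $W$ there is an orthogonal projection $\Pi$ with
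\begin{equation}\label{eq:defect}
 D(W)\le\|W\|_F^2-\tfrac12\|W-\Pi\|_F^2 .
\end{equation}
\end{theorem}

The proof (App.~\ref{app:upper}) has two parts. First, run many copies of the network with the same noise, and view them through a Gaussian blur whose width shrinks as $e^{-t/2}$. The information that the blurred state carries about the identity of the copy grows at rate at most $D(W)/2$. Hence, from a region of size $R$, only about $(R/r)^{D(W)}$ copies can stay a distance $r$ apart. Second, copies closer than about $\sigma\sqrt{\log\tau}$ can be made to merge often enough during the delay by coupling their noise. The activity budget keeps most copies, most of the time, in a region of size $R\asymp\sqrt P$.

\subsection{An uncertainty relation holds for nonlinear networks}

Theorem~\ref{thm:upper} also limits the precision of analog recall (App.~\ref{app:analog}).

\begin{corollary}\label{cor:analog}
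Let $z$ be uniform on $[-1,1]^k$, let $x(0)$ be any measurable function of $z$, and assume Eq.~\ref{eq:budgets}. There are constants $c,C>0$, depending only on $B$ and $k$, such that if $S\ge C$ and $\tau\ge C\log^2S$, every estimate $\hat z$ computed from $x(\tau)$ satisfies
\[
 \E\|\hat z-z\|^2\ge c\,(S\log S)^{-\|W\|_F^2/k}.
\]
\end{corollary}

Activity and robustness thus remain in competition in nonlinear networks. The weight cost per stored variable enters the bound as an exponent.

\section{Rehearsal approaches the limit}

Linear networks are far from this bound at long delays. For a scalar stimulus of unit variance recalled with unit gain, the argument of \citet{qian2026} gives an output variance of at least $\sigma^2\tau/P$. We show that tanh networks can replace $\tau$ by $\log\tau$, up to an arbitrarily small loss in the exponent. They pay one unit of weight cost per stored variable, and six more units in total.

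\begin{theorem}\label{thm:rehearsal}
Fix an integer $k\ge1$ and $\delta>0$. Suppose $1\le P\le\sigma^{-2}$, $\tau\ge e$ and $S\ge S_0(k,\delta)$. There is a tanh network with constant biases and $\|W\|_F^2\le k+6+\delta$, an affine input map $z\mapsto x(0)$, and a linear readout $y$ of the rates, such that for every $z\in[-1,1]^k$:
\begin{enumerate}
\item With probability at least $1-1/S$, we have $\|y(t)-z\|_\infty\le S^{-1/2+\delta}$ for all $t\in[0,\tau]$.
\item $\|x(0)\|^2\le P$, and $\E\|\phi(x(t))\|^2\le P$ for all $t\in[0,\tau]$.
\item At most $\delta P$ of this mean squared activity lies outside a fixed $k$-dimensional subspace.
\end{enumerate}
These conclusions persist if any input $u(t)$ with $\|u(t)\|\le\sigma$ is added to the drift.
\end{theorem}

The stimulus sits in $k$ registers $\kappa_1,\dots,\kappa_k$, which would diffuse if left alone. A restoring force proportional to $-\sin(\omega\arctan\kappa_j)$ would confine each register to an interval of length about $1/\omega$. We need $\omega$ close to $\sqrt S$, and the network produces this rapid oscillation by computing it over time. It copies $\arctan\kappa_j$ into the phase of a rotor. It then passes the phase back and forth between two rotors, multiplying it by a large integer $m$ on each pass. After $n$ passes, a drift of size $m^{-n}$ has become a phase of order one, and the network nudges the register back. A clock moves the procedure on to the next register. The rotors and the clock occupy six dimensions, shared by all registers. Because they run slowly, their interactions add almost nothing to the weight cost (App.~\ref{app:rehearsal}).

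Apply Theorem~\ref{thm:rehearsal} with $k=\lceil B\rceil-7$, small $\delta$, and stimuli on a grid of spacing $3S^{-1/2+\delta}$. Together with Theorem~\ref{thm:upper}, this gives the precise form of Eq.~\ref{eq:law}. (For $B\le7$ the lower bound is trivial.)

\begin{corollary}\label{cor:capacity}
Fix $B\ge1$. As $S\to\infty$ with $1\le P\le\sigma^{-2}$ and $\tau/\log^2S\to\infty$,
\[
 \frac{B-7}{2}-o(1)\;\le\;\frac{\mathcal C}{\log S}\;\le\;\frac B2+o(1).
\]
\end{corollary}

The constant $B/2$ cannot be lowered in general. If $B$ is an integer and, in addition, $\tau=S^{o(1)}$, then $\mathcal C/\log S\to B/2$ (App.~\ref{app:noise}).

\subsection{Capacity-achieving connectivity is close to a projection}

Let $B>7$, and consider any networks with $\log M\ge(1-o(1))\,\mathcal C$ in the limit of Corollary~\ref{cor:capacity}. Theorem~\ref{thm:upper} forces $D(W)\ge B-7-o(1)$. By Eq.~\ref{eq:defect},
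\[
 \|W\|_F^2\ge B-7-o(1)\qquad\text{and}\qquad\|W-\Pi\|_F^2\le14+o(1)
\]
for an orthogonal projection $\Pi$. The second bound does not grow with the weight budget. It also controls Henrici's departure from normality, since
\[
 \|W\|_F^2-\sum_i|\lambda_i(W)|^2\le\|W\|_F^2-\Tr W^2=\tfrac12\|W-W^\top\|_F^2\le28+o(1).
\]
However large $B$ is, an optimal network spends only a bounded part of it on nonnormality.

\subsection{Robust fixed points hold exponentially fewer bits}

A nearly symmetric matrix suggests an ordinary attractor network, with one stable state per memory. A tanh network has too few such states. We need only a weak notion of robustness: the fixed points should not disappear under a small constant input.

\begin{theorem}\label{thm:fixed}
Let $\|W\|_F^2\le B$, $\theta\in\R^N$, $P\ge1$ and $0<\varrho\le1/e$. Suppose that for every $u$ with $\|u\|\le\varrho$, the equation $x=W\tanh x+\theta+u$ has at least $M$ solutions with $\|\tanh x\|^2\le P$. Then
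\[
 \log M\le\frac B2\log P+B\log\log\frac1\varrho+C,
\]
where $C$ depends only on $B$.

The same bound holds with $1/\varrho$ replaced by $3Q$, for $Q\ge1$, under the following alternative hypothesis. The unperturbed network has $M$ stable fixed points with $\|\tanh x\|^2\le P$, and the Jacobian $J$ at each has adjoint cost $\int_0^\infty\|e^{J^\top t}c\|^2dt\le Q$ for all unit vectors $c$.
\end{theorem}

The proof is in App.~\ref{app:fixed}. The adjoint cost is the quantity $E_q$ of \citet{qian2026}. Multiplied by $\sigma^2$, it is the variance of the linearized fluctuations along $c$. Taking $Q=\sigma^{-2}$ therefore asks only that this variance be at most one.

Now fix $B>7$ and $P\ge1$, and let $\sigma\to0$ with $\tau$, $Q$ and $1/\varrho$ equal to any fixed positive powers of $1/\sigma$. The capacity is of order $\log(1/\sigma)$. Robust fixed points encode $O(\log\log(1/\sigma))$ nats. The rehearsal network tolerates inputs of size $\sigma$, so the gap persists when both kinds of memory must withstand the same perturbations.

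\section{Discussion}

At low noise, the three costs have distinct roles. The weight norm sets the number of channels, and the ratio of activity to noise sets the resolution of each. The delay enters only through $\log\tau$. The results also give a normative reason for time-varying delay activity in tanh networks: it lets one error-correcting circuit be reused across digits and across items. In our construction nearly all activity lies in a stable coding subspace, while the correction takes place in directions of vanishing variance. This is reminiscent of the influential residual directions discussed by \citet{qian2026}. Their nonnormal solutions arise when weights grow in order to save activity, so they do not conflict with the near symmetry found here at a fixed weight budget.

Several earlier studies address related limits. \citet{ganguli2008} and \citet{ritter2026} study the benefits of nonnormal and rotational dynamics for noisy memory, and \citet{burak2012} bound diffusion on continuous attractors. The use of discrete wells to stop diffusion goes back at least to \citet{koulakov2002}, and \citet{kilpatrick2013} optimize their number. \citet{chaudhuri2019} obtain exponentially many robust states as the number of neurons grows. \citet{park2023} argue for oscillatory memory on grounds of structural stability and learning. Refreshing items in successive phases of a cycle was proposed by \citet{lisman1995}. The closest general bounds are those of \citet{maass1998} and \citet{braverman2015}. In the latter, a noisy $d$-dimensional system has memory of order $d\log(1/\sigma)$, and the accompanying lower bound on computational space allows derivatives that grow polynomially in $1/\sigma$. Here the weight norm replaces the dimension, and the lower bound holds with bounded weights and a fixed analytic activation.

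The proofs draw on known techniques. Lemma~\ref{lem:info} plays the part of volume contraction in estimates of attractor dimension \citep{douady1980,engelken2023}, but holds at finite scales without smoothness. Its entropy derivative is related to the identities of \citet{guo2005} and \citet{wu2011}, and a derivative of this kind is used by \citet{aishwarya2024}. Reflection coupling is due to \citet{lindvall1986}. \citet{polyanskiy2016} use coupling to study information loss under average power constraints. The construction uses clocked computation by differential equations \citep{branicky1995}, digit extraction by expanding maps \citep{siegelmann1995}, polynomial approximation by sigmoids \citep{pinkus1999} and low-rank connectivity \citep{mastrogiuseppe2018}. Counting solutions through polynomial approximation follows the approach of \citet{yomdin1983}.

The results have limitations. They are asymptotic, and the threshold $S_0$ in our proof is far too large for the construction to be a literal model of cortex. We have not determined the constant between $0$ and $7$ at long delays. The construction needs biases, precisely set weights and $P\le\sigma^{-2}$. Theorem~\ref{thm:fixed} uses analyticity, so it does not cover ReLU networks, and it gives no separation when $P$ grows at fixed noise. Whether training discovers rehearsal remains open.

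\appendix

\section{The upper bound}\label{app:upper}

We write $D=D(W)$ and first prove Eq.~\ref{eq:defect}. Let $\Pi$ project onto the positive eigenspaces of
\[
 WW^\top+W+W^\top-I=2WW^\top-(I-W)(I-W)^\top .
\]
Then
\[
 D=\|\Pi W\|_F^2-\tfrac12\|\Pi-\Pi W\|_F^2
 =\|W\|_F^2-\|(I-\Pi)W\|_F^2-\tfrac12\|\Pi-\Pi W\|_F^2 .
\]
Since $\|W-\Pi\|_F^2=\|(I-\Pi)W\|_F^2+\|\Pi-\Pi W\|_F^2$, Eq.~\ref{eq:defect} follows. In particular $0\le D\le B$.

\subsection{Growth of information under magnification}

\begin{lemma}\label{lem:info}
Let $x_1,\dots,x_n$ solve Eq.~\ref{eq:sde} with one fixed noise path, and let $R>0$. Put $X_a(t)=e^{t/2}(x_a(t)-x_1(t))/R$. Let $a$ be uniform on $\{1,\dots,n\}$ and let $G$ be an independent standard Gaussian vector. Then the mutual information $h(t)=I(a;X_a(t)+G)$ satisfies $h'(t)\le D/2$.
\end{lemma}

\begin{proof}
Write $X=X_a(t)$, $Y=X+G$, $\hat X=\E[X\mid Y]$ and $\Delta=X-\hat X$. The noise and the input cancel in $x_a-x_1$. Thus $X$ is continuously differentiable in time, and
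\[
 \dot X=-\tfrac12X+W\chi_t(X),\qquad
 \chi_t(X)=\frac{e^{t/2}}R\Bigl[\phi\bigl(x_1+Re^{-t/2}X\bigr)-\phi(x_1)\Bigr].
\]
The map $\chi_t$ acts coordinatewise by nondecreasing 1-Lipschitz functions.

The density $f_t$ of $Y$ is a finite Gaussian mixture, and $h$ equals its entropy minus a constant. Gaussian decay permits differentiation under the integral and integration by parts. Using $\nabla\log f_t(Y)=\hat X-Y$ and the independence of $G$, we get
\[
 h'=-\int\partial_tf_t\,\log f_t=-\E\langle\dot X,\nabla\log f_t(Y)\rangle=\E\langle\dot X,Y-\hat X\rangle=\E\langle\dot X,\Delta\rangle .
\]
As $\E[\Delta\mid Y]=0$, we may subtract $-\frac12\hat X+W\chi_t(\hat X)$ from $\dot X$. All difference quotients of $\chi_t$ lie in $[0,1]$, so $\chi_t(X)-\chi_t(\hat X)=\frac12(\Delta+\Delta')$ with $\|\Delta'\|\le\|\Delta\|$. Therefore
\begin{align*}
 h'&=\E\bigl[-\tfrac12\|\Delta\|^2+\tfrac12\Delta^\top W\Delta+\tfrac12\langle W^\top\Delta,\Delta'\rangle\bigr]\\
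 &\le\E\bigl[-\tfrac14\|\Delta\|^2+\tfrac12\Delta^\top W\Delta+\tfrac14\|W^\top\Delta\|^2\bigr]
 =\tfrac14\Tr\bigl[\Sigma\,(WW^\top+W+W^\top-I)\bigr],
\end{align*}
where $\Sigma=\E\Delta\Delta^\top$. In every direction, the conditional mean estimates $X$ at least as well as $Y$ does. Hence $0\preceq\Sigma\preceq I$, and the last expression is at most $D/2$.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $R>r>0$ and $L\ge1$. Put $T=\log(8LR^2/r^2)$ and $n_*=e^{2+DT/2}$, and assume $n_*<\lfloor e^L\rfloor$. Suppose $n$ solutions with the same noise path start at pairwise distances at most $R$, and have pairwise distances greater than $r$ a time $T$ later. Then $n\le n_*$.
\end{lemma}

\begin{proof}
Shift time so that the interval is $[0,T]$, and first assume $n\le e^L$. Mutual information is at most the mean relative entropy to any reference law. Taking the law of $G$ as reference gives $h(0)\le\frac12\E\|X(0)\|^2\le\frac12$. Lemma~\ref{lem:info} then gives $h(T)\le\frac12+DT/2$.

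At time $T$ the points $X_a$ have squared distances greater than $8L$. Let $\gamma_a$ be the density of $X_a+G$. Then $\int\sqrt{\gamma_a\gamma_{a'}}=e^{-\|X_a-X_{a'}\|^2/8}\le e^{-L}$ for $a\ne a'$. By Jensen's inequality,
\[
 \log n-h(T)=\E\log\sum_{a'}\frac{\gamma_{a'}(Y)}{\gamma_a(Y)}
 \le2\,\E\log\sum_{a'}\sqrt{\frac{\gamma_{a'}(Y)}{\gamma_a(Y)}}
 \le2\log(1+ne^{-L})\le2\log2 .
\]
Thus $n\le n_*$. If $n>e^L$, applying this to $\lfloor e^L\rfloor$ of the solutions gives a contradiction.
\end{proof}

\subsection{Nearby trajectories can be merged}

Let $\Lambda=\sqrt B$, $v=\int_0^1e^{-2\Lambda t}dt$ and $r^2=2v\sigma^2\log\tau$. Consider two solutions $x,x'$ that start within distance $r$. Drive $x$ by $d\beta$. Drive $x'$ by $(I-2\nu\nu^\top)d\beta$, where $\nu=(x-x')/\|x-x'\|$ until they meet and $\nu=0$ afterwards. This is reflection coupling \citep{lindvall1986}. The reflected noise is again a Brownian motion, so each solution has the correct law.

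Before they meet, the noise in $x-x'$ is parallel to $x-x'$. It\^o's formula gives
\[
 d\|x-x'\|\le\Lambda\|x-x'\|\,dt+2\sigma\,dw
\]
for a scalar Brownian motion $w$, which we extend beyond the meeting time. The solutions must therefore meet by time $1$ if $r+2\sigma\int_0^1e^{-\Lambda t}dw\le0$. A standard Gaussian exceeds $s\ge0$ with probability at least $c_0e^{-s^2}$, for an absolute constant $c_0>0$. So they meet with probability at least
\begin{equation}\label{eq:meet}
 p_0=c_0\,e^{-r^2/(4v\sigma^2)}=c_0\,\tau^{-1/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Keep this $r$, and set $R^2=512BP$ and $L=B\log S$. In Lemma~\ref{lem:pack},
\[
 T=\log S+\log\log S+\log(2048B^2/v).
\]
Since $D\le B$, the hypotheses of the lemma hold for large $S$. Let $K=\lfloor\tau/(T+1)\rfloor-1$. If $C$ is large enough, the assumptions on $S$ and $\tau$ give $K(T+1)\ge\tau/2$ and $p_0K\ge16$.

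\paragraph{Choice of rounds.}
The solution for stimulus $a$ can be written as $x_a=d_a+\bar\theta+Z_a$. Here $\bar\theta$ and $Z_a$ are the input and the noise convolved with $e^{-t}$, and
\[
 d_a(t)=e^{-t}b_a+W\int_0^te^{-(t-s)}\phi(x_a(s))\,ds .
\]
Young's convolution inequality and Eq.~\ref{eq:budgets} give $\int_0^\tau\E\|d_a\|^2dt\le3BP\tau$, where $\E$ includes the average over $a$. Put $t_j=t_0+j(T+1)$. Averaging over $t_0\in[0,T+1)$ shows that for some $t_0$,
\begin{equation}\label{eq:offset}
 \frac1K\sum_{j=0}^{K-1}\E\|d_a(t_j)\|^2\le6BP .
\end{equation}
We have $t_K\le\tau$. The choice of $t_0$ depends only on the law of each solution, so Eq.~\ref{eq:offset} holds under every coupling.

\paragraph{A joint coupling.}
We build all $M$ solutions from one Brownian motion $\beta$. They are partitioned into groups, initially singletons. Members of a group have the same position and the same noise. Unless stated otherwise, each group is driven by $\beta$. Put $Z(t)=\sigma\int_0^te^{-(t-s)}d\beta$. Call a solution \emph{remote} in round $j$ if $\|x_a-\bar\theta-Z\|>R/2$ at time $t_j$.

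At time $t_j+T$, consider the groups that were not remote at $t_j$. By a fixed rule, choose a maximal collection of disjoint pairs of them at distance at most $r$. Apply reflection coupling to each pair during $[t_j+T,t_{j+1}]$, and merge the pairs that meet.

Each solution is driven by $(I-2\nu_a\nu_a^\top)d\beta$, where $\nu_a$ is adapted and is a unit vector or zero. It therefore has the correct law. By the It\^o isometry,
\[
 \E\|Z_a(t)-Z(t)\|^2\le4\sigma^2\int_0^te^{-2(t-s)}ds\le2\sigma^2\le2P .
\]
With Eq.~\ref{eq:offset}, the mean of $\|x_a-\bar\theta-Z\|^2$ over rounds, stimuli and noise is at most $16BP$. Let $o_j$ be the number of remote solutions in round $j$. Markov's inequality gives $K^{-1}\sum_j\E o_j\le M/8$.

\paragraph{Counting groups.}
Let $n_j$ be the number of groups at time $t_j$. The unpaired groups that were not remote satisfy the conditions of Lemma~\ref{lem:pack}, so there are at most $n_*$ of them. Round $j$ thus has at least $(n_j-o_j-n_*)/2$ pairs. By Eq.~\ref{eq:meet},
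\[
 \E[n_j-n_{j+1}]\ge\frac{p_0}2\,\E[n_j-o_j-n_*].
\]
Sum over $j<K$ and use that $n_j$ is nonincreasing:
\[
 \E n_K\le n_*+\frac M8+\frac{2M}{p_0K}\le n_*+\frac M4 .
\]
A function of $x(\tau)$ is correct for at most one member of each group. Its success probability is therefore at most $\E n_K/M$. If that probability is at least $1/2$, then $M\le4n_*=4e^{2+DT/2}$, which proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:analog}}\label{app:analog}

Suppose the mean squared error is at most $\varepsilon^2$, where $0<\varepsilon\le1/4$. (If there is no such $\varepsilon$, the claim is immediate.) Put $q=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$. Generate $z$ by first shifting a grid of $q^k$ points with spacing $2/q\ge8\varepsilon$ uniformly within one cell, and then choosing a grid point uniformly.

By Markov's inequality, there is a shift for which the activity cost and input cost are at most $4P\tau$ and the mean squared error is at most $4\varepsilon^2$. For this shift, rounding $\hat z$ to the grid fails with probability at most $4\varepsilon^2/(4\varepsilon)^2=1/4$. Theorem~\ref{thm:upper} with budget $4P$ gives $q^k\le C'(S\log S)^{D/2}$. The claim follows because $D\le\|W\|_F^2$.\qed

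\section{The rehearsal network}\label{app:rehearsal}

Fix an even integer $n\ge2$ and let $m$ be a large integer. In this appendix, the positive constants $c,C$ and all implied constants depend only on $k$ and $n$. We first design a polynomial vector field in dimension $d=k+6$, and then embed it in a tanh network. Its state is $\xi=(\kappa,w_0,w_1,p)$, with registers $\kappa\in\R^k$, rotors $w_0,w_1\in\mathbb C$ and a clock $p\in\R^2$.

\begin{lemma}\label{lem:latent}
For all large $m$ there are a point $p_*\in\R^2$ and a polynomial vector field $F$ on $\R^d$, of degree $O(1)$ and with coefficients $O(m^2)$, with the following property. Let $z\in[-1,1]^k$, and suppose that on some interval $[0,s_1]$,
\[
 \frac{d\xi}{ds}=F(\xi)+\mathbf e(s),\qquad\|\mathbf e(s)\|\le\varepsilon:=m^{-n-4},\qquad\xi(0)=(z,1,1,p_*).
\]
Then $\xi\in(-3,3)^d$ and $\|\kappa-z\|_\infty\le35m^{-n}$ throughout the interval. The register components of $F$ are $O(m^{-n-2})$ on $[-3,3]^d$.
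\end{lemma}

The next two subsections prove this lemma. In them, a dot denotes $d/ds$.

\subsection{A polynomial clock}

Let $K=k(n+2)$. For $1\le i\le K$, let $\nu_i$ be the unit vector at angle $2\pi(i-\frac12)/K$, and put $\ell_i(p)=1-\nu_i\cdot p$. The set where all $\ell_i\ge0$ is a regular polygon, contained in the disk of radius $\sqrt2$. \emph{Sector $i$} is the part of it with polar angle in $[2\pi(i-1)/K,2\pi i/K]$. In that sector, $\ell_i$ is the smallest of the $\ell_l$. Define
\[
 H=\prod_i\ell_i,\qquad g_i=\prod_{l\ne i}\ell_l^{K(n+6)},\qquad
 F_p=\mathsf R\nabla H+(H-1/m)\,p,
\]
where $\mathsf R$ is rotation by $-\pi/2$ and $F_p$ is the clock component of $F$. Let $p_*$ be a point of the polygon with polar angle $0$ and $H=1/m$.

Consider the band of the polygon where $1/(2m)\le H\le2/m$. There $\min_i\ell_i\le(2/m)^{1/K}$. For large $m$ this gives $\|p\|\ge1/2$ and
\[
 \Gamma:=-p\cdot\nabla H=H\sum_i(1/\ell_i-1)\ge H\ge\frac1{2m}.
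\]
The value of $H$ and the polar angle $\alpha$ obey
\[
 \dot H=-(H-1/m)\,\Gamma+O(\varepsilon),\qquad\dot\alpha=\Gamma/\|p\|^2+O(\varepsilon).
\]
Since $\varepsilon=o(m^{-2})$, the clock never leaves the band, and $c/m\le\dot\alpha\le C$. It visits the sectors in order, and each full cycle lasts $O(m)$.

On the middle half of the angular range of sector $i$, every $\ell_l$ with $l\ne i$ is at least $c$. Crossing that half takes time at least $c$. Also, every $g_l$ with $l\ne i$ contains the factor $\ell_i^{K(n+6)}$. Hence, during each visit to sector $i$,
\begin{equation}\label{eq:gates}
 g_i\ge0,\qquad cm\le\int m\,g_i\,ds\le Cm^2,\qquad g_l=O(m^{-n-6})\quad(l\ne i).
\end{equation}

\subsection{One cycle of error correction}

Put $\mu=m\varepsilon=m^{-n-3}$. The remaining components of $F$ are $m\sum_ig_i(p)F_i(\kappa,w_0,w_1)$. The list $F_1,\dots,F_K$ consists of the following $n+2$ steps for each register $j=1,\dots,k$ in turn. Components that are not shown vanish.
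\begin{align*}
 &\text{Load:}&\dot w_0&=1+\ii\kappa_j-w_0,&\dot w_1&=1-w_1.\\
 &\text{Transfer ($n$ times):}&\dot w&=-\ii(\im w)\,w,&\dot w'&=\ii m(\im w)\,w'.\\
 &\text{Correct:}&\dot\kappa_j&=-\mu\im w_0.
\end{align*}
The transfers alternate between $(w,w')=(w_0,w_1)$ and $(w_1,w_0)$, starting with the former. The claims about the degree, coefficients and register components of $F$ are immediate.

We argue up to the first time at which some $|\kappa_j|$ reaches $2$ or some rotor reaches modulus $3$, and show that there is no such time. By Eq.~\ref{eq:gates}, in sector $i$ the registers and rotors follow $mg_iF_i$ with an error $O(\varepsilon)$. The integral of this error over a cycle is $O(\mu)$.

Fix a cycle and a register $j$. Let $\bar\kappa$ be its value at the start of the cycle, and put $\varphi=\arctan\bar\kappa$. Until its correction step, $\kappa_j=\bar\kappa+O(\mu)$.

\paragraph{Loading.}
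By variation of constants, during the load step each rotor is within $O(\mu)$ of a convex combination of its starting value and its target. At the end, the starting value has weight at most $e^{-cm}$. The step therefore ends with
\[
 w_0=1+\ii\bar\kappa+O(\mu),\qquad w_1=1+O(\mu).
\]
The other steps preserve both moduli up to $O(\mu)$. So the moduli never exceed $\sqrt5+O(\mu)<3$, and they are at least $1/2$ during transfer and correction.

\paragraph{One transfer.}
Let $\vartheta,\vartheta'$ be continuous arguments of $w,w'$. Then
\[
 \dot\vartheta=-mg_i|w|\sin\vartheta+O(\varepsilon),\qquad\frac d{ds}(m\vartheta+\vartheta')=O(m\varepsilon).
\]
Suppose that initially $|\vartheta|\le\pi-\frac12m^{-n}$. We claim that $\vartheta=O(\mu)$ at the end of the step.

While $|\vartheta|<\pi$, only the error term can increase $|\vartheta|$, and it does so by $O(\mu)$ in total. Thus $|\vartheta|\le\pi-\frac14m^{-n}$ throughout. Suppose also that $|\vartheta|\ge\mu$ throughout. Then $|\sin\vartheta|\ge c\mu$, and
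\[
 \frac d{ds}\log|\tan(\vartheta/2)|=-mg_i|w|+O(\varepsilon/\mu).
\]
By Eq.~\ref{eq:gates}, this logarithm falls by at least $cm-C$. But it is confined to an interval of length $O(\log m)$, a contradiction. So $|\vartheta|<\mu$ at some time, and $\vartheta=O(\mu)$ from then on. This proves the claim. The near conservation of $m\vartheta+\vartheta'$ now gives
\begin{equation}\label{eq:transfer}
 \vartheta'_{\rm end}=\vartheta'_{\rm start}+m\,\vartheta_{\rm start}+O(m\mu).
\end{equation}

\paragraph{All transfers.}
Suppose $|\sin(m^n\varphi)|\ge1/\sqrt2$. We show by induction that after $l\le n$ transfers, $w_{l\bmod2}$ has argument $m^l\varphi+O(m^l\mu)$ and the other rotor has argument $O(\mu)$, both modulo $2\pi$. The load step gives the case $l=0$.

For integers $q\ge1$ we have $|\sin(qt)|\le q|\sin t|$. Hence $|\sin(m^l\varphi)|\ge m^{l-n}/\sqrt2$, which dominates the error $O(m^{l-n-3})$. The argument of $w_{l\bmod2}$ is therefore at distance at least $\frac12m^{-n}$ from $\pi$ modulo $2\pi$, and the analysis of one transfer applies. Since $m$ is an integer, Eq.~\ref{eq:transfer} gives the case $l+1$.

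As $n$ is even, $\im w_0$ has the sign of $\sin(m^n\varphi)$ and magnitude at least $1/4$ throughout the correction step.

\paragraph{Correction.}
Put $\psi=m^n\arctan\kappa_j$. Whatever the rotors contain, $\kappa_j$ moves by $O(m^2\mu)$ during a cycle, so $\psi$ moves by $O(1/m)$. If $|\sin\psi|\ge1/\sqrt2$ at the start of the cycle, the correction term moves $\kappa_j$ by at least $cm\mu$ in the direction of $-\sin\psi$. This exceeds the total error $O(\mu)$, so the net change of $\psi$ has that direction.

Choose $\psi^+\in[\psi(0),\psi(0)+2\pi)$ congruent to $\pi/2$ modulo $2\pi$. A cycle that starts with $\psi\in[\psi^+-\pi/4,\psi^+]$ decreases $\psi$. A cycle that starts lower cannot reach $\psi^+$. So $\psi\le\psi^+$ at the start of every cycle. A point congruent to $-\pi/2$ gives a lower barrier in the same way. Hence $|\psi(s)-\psi(0)|\le7$ at all times.

The derivative of $\arctan$ is at least $1/5$ on $[-2,2]$, so $|\kappa_j-z_j|\le35m^{-n}$. In particular $|\kappa_j|$ never reaches $2$. This proves Lemma~\ref{lem:latent}.\qed

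\subsection{Embedding in a tanh network}

Put $\rho=S^{-1/2}$ and $m=\lfloor\rho^{-1/(n+9)}\rfloor$. The hypotheses of Theorem~\ref{thm:rehearsal} give
\begin{equation}\label{eq:scales}
 \sigma^2\le\sigma/\sqrt P\le\rho,\qquad m\rho\le m^{-n-8}.
\end{equation}

\paragraph{Polynomials from tanh units.}
Let $q$ be an odd integer, independent of $m$, that is at least the degree of $F$. The odd Taylor coefficients of $\tanh$ are nonzero. For any integer $L>q$, solving a Vandermonde system therefore gives constants $c_1,\dots,c_L$ with
\[
 \sum_{j=1}^Lc_j\tanh(jt)=t^q+O(|t|^{2L+1})\qquad(t\to0).
\]
The polynomials of degree at most $q$ on $\R^d$ are spanned by the $q$th powers of finitely many fixed affine functions. Apply the display to $\eta$ times each of these functions, where $\eta=m^{-1/(2q)}$, and take $L$ large in terms of $q$ and $n$. Since $m^{-3}F$ has coefficients $O(1/m)$ and $\eta^{-q}=m^{1/2}$, we obtain
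\begin{equation}\label{eq:approx}
 m^{-3}F(\xi)=\sum_lv_l\tanh\bigl(\eta\Lambda_l(\xi)\bigr)+O(m^{-n-8})\quad\text{on }[-3,3]^d,\qquad\|v_l\|=O(m^{-1/2}).
\end{equation}
The sum has $O(1)$ terms, and the affine functions $\Lambda_l$ do not depend on $m$.

\paragraph{Populations.}
We give each neuron a nominal state, which is affine in $\xi$, and an output vector in $\R^d$. Together the nominal states form $U\xi+\theta$, and the output vectors are the rows of a matrix $V$. We set $W=UV^\top$. There are two kinds of population.
\begin{itemize}
\item For each coordinate $j\le d$, take $N_0=\lceil P/(m\rho)\rceil$ \emph{holding} neurons. Each has nominal state $a_j\xi_j$ and output vector $e_j/(a_jN_0)$, where $e_j$ is the $j$th basis vector. Choose $a_j>0$ so that $a_j^2N_0=P/(100k)$ for the registers and $a_j^2N_0=\eta P$ for the other six coordinates.
\item For each term $l$ of Eq.~\ref{eq:approx}, take $\lceil P\rceil$ \emph{computing} neurons. Each has nominal state $\eta\Lambda_l(\xi)$ and output vector $v_l/\lceil P\rceil$.
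\end{itemize}
Then $N=O(P/(m\rho))$. Since $\eta\ge m^{-1/2}$, we also have $c\rho\le a_j^2\le m\rho$.

\paragraph{Weight cost.}
Split $U=U_h+U_c$ and $V=V_h+V_c$ into holding and computing rows. The matrix $U_hV_h^\top$ averages within each holding population, so it is an orthogonal projection of rank $d$. Moreover,
\[
 \|U_h\|_F=O(\sqrt P),\quad\|V_h\|_F=O\bigl((\eta P)^{-1/2}\bigr),\quad
 \|U_c\|_F+\|\theta\|=O(\eta\sqrt P),\quad\|V_c\|_F=O\bigl((mP)^{-1/2}\bigr).
\]
Hence $\|W-U_hV_h^\top\|_F=O(\sqrt\eta)$, and $\|W\|_F^2\le k+6+\delta$ for large $m$. We also have $\|V\|=O(m^{1/4}/\sqrt P)$.

\paragraph{Latent dynamics.}
Start from $x(0)=U\xi(0)+\theta$ with $\xi(0)=(z,1,1,p_*)$. Let $Z(t)=\sigma\int_0^te^{-(t-s)}d\beta$, and let $\bar u(t)=\int_0^te^{-(t-s)}u(s)\,ds$, so that $\|\bar u\|\le\sigma$. Substitution shows that the exact solution is
\begin{equation}\label{eq:latent}
 x=U\xi+\theta+Z+\bar u,\qquad\frac{d\xi}{dt}=-\xi+V^\top\tanh x .
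\end{equation}
On $[-3,3]^d$ we have $\tanh(a_j\xi_j)/a_j=\xi_j+O(a_j^2)$. With Eqs.~\ref{eq:scales} and \ref{eq:approx}, this gives
\begin{equation}\label{eq:clean}
 V^\top\tanh(U\xi+\theta)=\xi+m^{-3}F(\xi)+O(m^{-n-8}).
\end{equation}

\subsection{Noise and activity}\label{app:noise}

Define
\[
 \mathcal E(Z)=\sup_{\xi\in[-3,3]^d}\bigl\|V^\top\bigl[\tanh(U\xi+\theta+Z)-\tanh(U\xi+\theta)\bigr]\bigr\| .
\]
Fix a time interval $\mathcal I$ of length one, and write $\langle\cdot\rangle$ for an average within one population. Each $Z_i$ is an Ornstein--Uhlenbeck process started at zero, so $\E\sup_{\mathcal I}|Z_i|^l=O(\sigma^l)$ for $l=1,2,3$, uniformly in $\mathcal I$. The average $\langle Z\rangle$ is such a process with $\sigma$ divided by the square root of the population size.

Apply Taylor's theorem, using $|\tanh''(t)|\le\min(1,2|t|)$. A computing population contributes $O(|\langle Z\rangle|+\langle Z^2\rangle)$ to $\mathcal E$. Holding population $j$ contributes at most
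\[
 |\langle Z\rangle|/a_j+3\langle Z^2\rangle+\langle|Z|^3\rangle/a_j .
\]
By Eq.~\ref{eq:scales} and $a_j^2\ge c\rho$,
\[
 \E\sup_{\mathcal I}\mathcal E(Z)=O\Bigl(\frac{\sigma}{\sqrt{\eta P}}+\sigma^2+\frac{\sigma^3}{\sqrt\rho}\Bigr)=O(m^{1/4}\rho).
\]

We now use Gaussian concentration in the following form \citep{ledoux2001}. Suppose a functional of Brownian motion changes by at most $\lambda\|f\|_{L^2}$ when $\int_0^\cdot f$ is added to the path. Then it exceeds its mean by $s>0$ with probability at most $e^{-s^2/(2\lambda^2)}$.

Such a shift changes each $Z(t)$ by at most $\sigma\|f\|_{L^2}$, and $\mathcal E$ is $\|V\|$-Lipschitz. So we may take $\lambda=\sigma\|V\|=O(m^{1/4}\rho/\sqrt{\log\tau})$. For large $m$,
\[
 \Pr\Bigl[\sup_{\mathcal I}\mathcal E(Z)>m\rho\Bigr]\le\exp(-cm^{3/2}\log\tau)\le\tau^{-m}.
\]
A union bound over $\lceil\tau\rceil$ intervals shows that $\mathcal E(Z(t))\le m\rho$ for all $t\le\tau$, except with probability at most $2e^{1-m}\le\rho^2=1/S$. Call this the good event.

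\paragraph{Recall.}
The term $\bar u$ changes $V^\top\tanh x$ by at most $\sigma\|V\|\le m\rho$. On the good event, as long as $\xi\in[-3,3]^d$, Eqs.~\ref{eq:latent} and \ref{eq:clean} give
\[
 \frac{d\xi}{dt}=m^{-3}F(\xi)+O(m^{-n-8}).
\]
In the slow time $s=m^{-3}t$, the error is $O(m^{-n-5})\le\varepsilon$. Lemma~\ref{lem:latent} shows that $\xi$ never reaches the boundary of the cube, and that $\|\kappa-z\|_\infty\le35m^{-n}$ on $[0,\tau]$.

Let $y$ be the first $k$ coordinates of $V^\top\tanh x$. Then
\[
 y=\kappa+\frac{d\kappa}{dt}=z+O(m^{-n})=z+O\bigl(S^{-n/(2n+18)}\bigr).
\]
Choosing $n$ with $n/(2n+18)>1/2-\delta$ proves claim 1.

\paragraph{Activity.}
On $[-3,3]^d$ we have $\|U\xi+\theta\|^2\le9P/100+O(\eta P)\le P/10$. This bounds $\|x(0)\|^2$. Also $\E\|Z+\bar u\|^2=O(N\sigma^2)=O(P/m)$. Outside the good event we use $\|\tanh x\|^2\le N$, which contributes at most $N\rho^2=O(\rho P)$ to the expectation. Since $|\tanh t|\le|t|$, these bounds prove claim 2.

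For claim 3, take the span of the indicator vectors of the $k$ register populations. The vector $\tanh(U\xi+\theta)$ is constant on each of these populations, and its remaining entries have squared norm $O(\eta P)$. The noise and the complement of the good event add $O(P/m+\rho P)$. The total is at most $\delta P$ for large $S$. This proves Theorem~\ref{thm:rehearsal}.\qed

\paragraph{Short delays.}
Keep only the $k$ register populations. Then $\|W\|_F^2=k$ exactly, and the same estimates give $d\kappa/dt=O(m^{-n-8})$. If $\tau=S^{o(1)}$, the total drift is $O(m^{-n})$. For integer $B$, take $k=B$ and $n$ arbitrarily large. This gives $\mathcal C\ge(B/2-o(1))\log S$, as stated after Corollary~\ref{cor:capacity}.

\section{Counting robust fixed points}\label{app:fixed}

We prove Theorem~\ref{thm:fixed}. Constants in this appendix depend only on $B$.

\subsection{Reduction to at most $B$ dimensions}

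Let $k=\min(\lfloor B\rfloor,N)$, and let the orthonormal columns of $E\in\R^{N\times k}$ be the top $k$ left singular vectors of $W$. The matrix $W'=(I-EE^\top)W$ has operator norm at most $s:=\sqrt{B/(\lfloor B\rfloor+1)}<1$. For each $\kappa\in\R^k$, the equation
\begin{equation}\label{eq:slave}
 x=E\kappa+W'\tanh x+\theta
\end{equation}
therefore has a unique real solution $x(\kappa)$. Define $\Phi(\kappa)=\kappa-E^\top W\tanh x(\kappa)$.

Let $x$ be a fixed point for the input $u=Ev$, and put $\kappa=E^\top W\tanh x+v$. Then $x=x(\kappa)$ and $\Phi(\kappa)=v$, so distinct fixed points give distinct $\kappa$. By hypothesis, for every $\|v\|\le\varrho$ the equation $\Phi(\kappa)=v$ has at least $M$ solutions in the ball $\|\kappa\|\le\sqrt{BP}+1$.

Choose $\gamma\in(0,1)$ so that $|\tanh'|\le s^{-1/2}$ on the complex strip of half-width $\gamma$. Fix a real $\kappa_0$, and let $\kappa$ be complex with $\|\kappa-\kappa_0\|\le(1-\sqrt s)\gamma$. The right side of Eq.~\ref{eq:slave} maps the complex ball of radius $\gamma$ about $x(\kappa_0)$ into itself, and is a contraction with factor $\sqrt s$. Its iterates converge uniformly. Hence $\Phi$ extends holomorphically to a ball of constant radius about $\kappa_0$, on which $\|\Phi-\Phi(\kappa_0)\|\le C$. These constants do not depend on $N$, $\theta$ or $\kappa_0$.

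\subsection{Averaging over perturbations}

Cover the ball $\|\kappa\|\le\sqrt{BP}+1$ by $O(P^{k/2})$ cubes of a sufficiently small constant side. Fix one cube $\mathcal K$. By Cauchy's estimates, $\nabla\Phi$ is bounded on $\mathcal K$, and the Taylor polynomial $\Phi_L$ of degree $L$ at its center satisfies $\|\Phi-\Phi_L\|_{C^1(\mathcal K)}\le C2^{-L}$. Choose $L=O(\log(1/\varrho))$, with $L\ge1$, so that this is at most $\varrho^k$. The area formula gives
\begin{align*}
 \int_{\|v\|\le\varrho}\#\{\kappa\in\mathcal K:\Phi(\kappa)=v\}\,dv
 &=\int_{\mathcal K\cap\{\|\Phi\|\le\varrho\}}|\det\nabla\Phi|\,d\kappa\\
 &\le\int_{\mathcal K\cap\{\|\Phi_L\|\le2\varrho\}}|\det\nabla\Phi_L|\,d\kappa+C\varrho^k\;\le\;CL^k\varrho^k .
\end{align*}
The last step uses the area formula again, together with B\'ezout's bound: $k$ polynomial equations of degree at most $L$ in $k$ unknowns have at most $L^k$ nondegenerate solutions. Sum over the cubes and divide by the volume of the ball $\|v\|\le\varrho$. This gives
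\[
 M\le CP^{k/2}\log^k(1/\varrho).
\]
Since $k\le B$, the first statement follows.

\subsection{Bounded adjoint cost implies robustness}

Let $f(x)=-x+W\tanh x+\theta$, and let $x_*$ be one of the fixed points in the second statement. Its Jacobian $J$ has Gramian $\Sigma=\int_0^\infty e^{Jt}e^{J^\top t}dt\preceq QI$, which satisfies $J\Sigma+\Sigma J^\top=-I$. For every unit vector $c$, this gives $1\le2Q\|J^\top c\|$. Hence $\|J^{-1}\|\le2Q$.

The Jacobian of $f$ is $\sqrt B$-Lipschitz in operator norm. So the map $x\mapsto x-J^{-1}(f(x)+u)$ is $\frac12$-Lipschitz on the closed ball of radius $r_0=1/(4Q\sqrt B)$ about $x_*$. Taking $u=0$ shows that the $M$ fixed points are more than $r_0$ apart.

If $\|u\|\le\varrho:=r_0/(8Q)$, the map sends the closed ball of radius $r_0/2$ into itself, and so has a fixed point there. These $M$ balls are disjoint, and $\|\tanh x\|^2\le4P$ on each. The first statement now applies with activity $4P$ and $1/\varrho=32Q^2\sqrt B$. Since $\log\log(1/\varrho)\le\log\log(3Q)+C$, the second statement follows.\qed

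\end{document}
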